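# Limits of duplication-free quantum neural networks on mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duplication-free quantum neural network (DQNN) adds up nonlinear functions of single-copy expectation values, and it is known to be universal on pure states. We study how much of this survives on mixed $n$-qubit states. Each circuit may be any unitary without auxiliary qubits, followed by any continuous function of the exact state of $m<n$ output qubits. The network output is a sum over arbitrarily many circuits, and the DQNN with Pauli observables corresponds to $m=1$. These networks approximate all $k$-copy expectation values if and only if $k<2^m$. For fixed $m$ and $n\to\infty$, a fixed continuous function of the spectrum can be approximated exactly when it depends only on $\operatorname{Tr}\rho^2,\dots,\operatorname{Tr}\rho^{2^m}$, and we find the limiting error of every other such function. For the von Neumann entropy, the optimal uniform error at $m=1$ is $n/2-\log_2 n+0.086\ldots+o(1)$, barely below that of a constant guess. Error $o(n)$ requires $m\ge n/3-o(n)$, while $m\ge n/2$ gives bounded error. One auxiliary qubit restores universality.

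## I. Introduction

Quantum neural networks (QNNs) are meant to process quantum data as well as classical data. Quantum data are usually mixed, because they are noisy, thermal, or part of a larger system. Many of their most important properties, such as the entropy, are nonlinear in the density matrix. A circuit acting on one copy has outcome probabilities that are linear in the state, so the nonlinearity must come from somewhere else.

One option is to duplicate the input [1,2]. Hou, Zhou, Li, Jin and Wang [3] instead apply classical sigmoids to single-copy expectation values. They prove that the resulting DQNN is universal on amplitude-encoded pure states, and they stress that its expressive power can be raised without auxiliary qubits. Other universality theorems treat encoded classical inputs, with or without noise [4,5].

The closest limitation we know is due to Bashir et al. [6]. They characterize the observables reachable from a fixed readout, and show that auxiliary qubits enlarge this set. Their output is linear in the input state, so their bounds do not cover trainable activations. Randomized measurements extract $\operatorname{Tr}\rho^2$ from single copies, and also higher moments when averages over different circuits are combined nonlinearly [7,8]. Lower bounds for single-copy learning [9] count samples, and do not apply when expectation values are known exactly.

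In this work we show that the universality theorem of Ref. [3] does not extend to mixed states, even with unlimited depth, width, weights and measurement precision. We then measure the failure in terms of the number of qubits read out from each circuit. Our main results are an exact formula for the limiting error of spectral functions (Theorem 2) and bounds for the entropy (Theorems 3 and 4). The entropy bound for Pauli observables is sharp up to an additive $o(1)$. All lower bounds concern ancilla-free networks that combine different circuits by a linear sum, as in the definition of the DQNN.

## II. Two types of approximation error

Let $\mathcal D$ be the set of density matrices on $n\ge2$ qubits, and put $N=2^n$. Logarithms are to base 2, and $C$ denotes absolute constants. For a linear space $\mathcal Q$ of continuous functions on $\mathcal D$, the uniform error of a continuous target $f$ is
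$$E(f)=\inf_{q\in\mathcal Q}\max_{\rho\in\mathcal D}|q(\rho)-f(\rho)|.$$

Reference [3] uses the $L^2(\mu)$ error for a data distribution $\mu$. For the worst $\mu$ the two errors agree. Indeed, if $E(f)>0$, the Hahn–Banach theorem gives a signed measure $\nu$ of norm one that annihilates $\mathcal Q$ and satisfies $\int f\,d\nu=E(f)$. For $\mu=|\nu|$, every $q\in\mathcal Q$ then has $\|q-f\|_{L^2(\mu)}\ge E(f)$.

We call two ensembles $\mu_0,\mu_1$ *indistinguishable* if every $q\in\mathcal Q$ has the same mean on both. In that case
$$E(f)\ge\tfrac12\,|\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f|.\tag{1}$$
Since the weights of a network are unbounded, approximate agreement of the statistics of each circuit would not imply such a bound. Our proofs therefore rest on exact cancellations.

## III. DQNN on mixed states and its non-universality

The output of a DQNN is
$$q(\rho)=\sum_{i,j}\alpha_{ij}\,\sigma\!\big(a_{ij}(\operatorname{Tr}(B_iU_j\rho U_j^\dagger)-c_{ij})\big),\tag{2}$$
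where $\sigma$ is the sigmoid, $a_{ij}>0$ and $c_{ij}\in[0,1]$. The $B_i$ are Pauli strings in the definition of the model, and a rank-one projector in its universality proof [3]. We allow the $U_j$ to be arbitrary unitaries.

We study a larger family. Fix $1\le m<n$, and put $\ell=2^m$ and $K=N/\ell$. Let $\mathcal Q_m$ consist of the finite sums
$$q(\rho)=\sum_j g_j\big(\operatorname{Tr}_{>m}U_j\rho U_j^\dagger\big),\tag{3}$$
where each $g_j$ is a continuous real function of the state of the first $m$ qubits. This includes arbitrary joint processing of $m$ Pauli observables per circuit, because a Clifford unitary moves any $m$ Pauli strings onto $m$ qubits. Write $E_m$ for the uniform error of $\mathcal Q_m$. Write $E_{\rm proj}$ for the uniform error of sums $\sum_jg_j(\langle z_j|\rho|z_j\rangle)$.

Every polynomial is a linear combination of powers of linear forms. Hence the closure $\overline{\mathcal Q}_m$ is the closed span of the functions $(\operatorname{Tr}B\rho)^k$ with $k\ge0$ and $B$ in
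$$\mathcal O_m=\{U^\dagger(b\otimes I_K)U:\ b=b^\dagger\in\mathbb C^{\ell\times\ell},\ U\in \mathrm U(N)\}.$$

For $m=1$, every such $B$ equals $\alpha I+\beta P$ with $P$ conjugate to a Pauli string. Sums of sigmoids are dense in $C[-1,1]$ [10], and by analyticity in $c$ the restriction $c\in[0,1]$ does not change their closure. Thus $\overline{\mathcal Q}_1$ is exactly the closure of the Pauli DQNN.

**Theorem 1.** *Let $1\le m<n$. The space $\overline{\mathcal Q}_m$ contains $\operatorname{Tr}(M\rho^{\otimes k})$ for every Hermitian $M$ if and only if $k<2^m$. If the circuits may also act on one auxiliary qubit prepared in $|0\rangle$, the Pauli DQNN is dense in $C(\mathcal D)$.*

The proof is in Appendix A. It follows the classical link between ridge functions and polynomials that vanish on the set of directions [11]. The relevant polynomial is a Cayley–Hamilton equation; Refs. [12,13] study equations of related matrix varieties.

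**Corollary 1.** *For $n\ge2$, the ancilla-free Pauli DQNN is not universal on mixed states. For a unit vector $v$, it cannot approximate the two-copy quantity $\langle v|\rho^2|v\rangle$ arbitrarily well.*

## IV. Comparison with multi-copy QNN models

Theorem 1 does not say how large the error is. We now compute it for functions of the spectrum. Let
$$\nabla=\Big\{\lambda_1\ge\lambda_2\ge\dots\ge0:\ \sum_i\lambda_i\le1\Big\},$$
with the product topology. This space is compact, and the power sums $p_j(\lambda)=\sum_i\lambda_i^j$ are continuous on it for $j\ge2$. A function on $\nabla$ defines a target for every $n$ through the ordered spectrum of $\rho$.

**Theorem 2.** *Fix $m\ge1$ and a continuous function $f:\nabla\to\mathbb R$. Then*
$$\lim_{n\to\infty}E_m(f)=\tfrac12\max\big\{f(\lambda)-f(\mu):\ p_j(\lambda)=p_j(\mu)\text{ for }2\le j\le2^m\big\}.$$

The proof uses Appendix B and is given in Appendix C. For these targets, an $m$-qubit readout is asymptotically worth exactly the moments that $2^m$ copies measure directly. In particular, the Pauli DQNN sees only the purity.

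Two examples give explicit constants. At purity $s$, the largest eigenvalue lies in $[s,\sqrt s]$. The longest of these intervals has $s=1/4$, and both of its ends are attained. Similarly,
$$\max\{s^2,(3s-1)/2\}\le p_3\le s^{3/2},$$
where the lower bounds come from the Cauchy–Schwarz inequality and the nonnegativity of the third elementary symmetric polynomial. This interval is longest at $s=1/2$, and again both ends are attained. Hence
$$E_1(\lambda_{\max})\to\frac18,\qquad E_1(\operatorname{Tr}\rho^3)\to\frac{\sqrt2-1}{8}.$$

## V. Entropy estimation

The entropy $S(\rho)=-\operatorname{Tr}\rho\log\rho$ takes values in $[0,n]$, so a constant has error $n/2$. Neither readout of Ref. [3] does much better.

**Theorem 3.** *As $n\to\infty$, the ancilla-free networks with Pauli and rank-one readout satisfy, respectively,*
$$E_1(S)=\frac n2-\log\frac{e\,n\ln2}{2}+O\Big(\frac{\log n}{n}\Big),\qquad E_{\rm proj}(S)\ge\frac n2-\frac32\log n-C.$$

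The Pauli lower bound comes from an explicit example. It uses the addition rule for spherically symmetric random walks [14].

Let $\psi,\psi_1,\dots,\psi_r$ be independent Haar-random pure density matrices. Independently, let $\theta_1,\dots,\theta_r$ be independent uniform unit vectors in $\mathbb R^{N+1}$. Put $R=|r^{-1}\sum_a\theta_a|$ and
$$\rho_0=\frac1r\sum_{a=1}^r\psi_a,\qquad \rho_1=R\,\psi+(1-R)\frac IN.\tag{4}$$

Let $P$ be conjugate to a nonidentity Pauli string. The variable $\operatorname{Tr}P\psi$ has density proportional to $(1-y^2)^{N/2-1}$, which is also the density of one coordinate of $\theta_1$. So $\operatorname{Tr}P\rho_0$ is distributed as one coordinate of $r^{-1}\sum_a\theta_a$. By rotational invariance, that coordinate is distributed as $R\operatorname{Tr}P\psi=\operatorname{Tr}P\rho_1$. The two ensembles are therefore indistinguishable for $\mathcal Q_1$.

On the other hand, $S(\rho_0)\le\log r$ and $S(\rho_1)\ge(1-R)n$, while $\mathbb ER\le(\mathbb ER^2)^{1/2}=r^{-1/2}$. Equation (1) gives
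$$2E_1(S)\ge n-n/\sqrt r-\log r.$$
The choice $r=\lceil(n\ln2/2)^2\rceil$ proves the lower bound. Appendix D proves the matching upper bound and the rank-one statement.

Reading out a few more qubits does not remove the obstruction.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $1\le m<n$,*
$$\frac{n-3m}{2}-\frac72\log n-C\ \le\ E_m(S)\ \le\ \frac12\log\big(1+2^{\,n-2m}\big)+C.$$

The proof is in Appendix E. Its upper bound uses polynomial approximation, as in classical entropy estimation [15]. Table I summarizes the results.

| Readout | All $k$-copy outputs | Spectral information ($m$ fixed, $n\to\infty$) | Entropy error |
|---|---|---|---|
| Pauli | $k=1$ | $\operatorname{Tr}\rho^2$ | $n/2-\log n+O(1)$ |
| $m<n$ qubits | $k<2^m$ | $\operatorname{Tr}\rho^2,\dots,\operatorname{Tr}\rho^{2^m}$ | at least $(n-3m)/2-O(\log n)$; $O(1)$ if $m\ge n/2$ |
| Pauli, one auxiliary qubit | every $k$ | all | $0$ |

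*Table I. Approximation on mixed states with unlimited width and arbitrary unitaries.*

## VI. Conclusion

On mixed states, the expressive power of an ancilla-free DQNN is limited by the size of its readout, however many circuits are used. With Pauli observables, the limiting errors of spectral functions and the error for the entropy are determined exactly, up to terms that vanish as $n\to\infty$.

An auxiliary qubit removes the limitation. So does a second hidden layer that mixes different circuits, because the Pauli expectation values are coordinates on $\mathcal D$. Our lower bounds do not cover such networks, nor the additional output sigmoid in the regression experiment of Ref. [3]. Our upper bounds make no claim of efficiency.

The bounds in Theorem 4 do not match. They place the readout size needed for entropy error $o(n)$ between $n/3-o(n)$ and $n/2$, and the exact threshold remains open.

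## Appendix A: Proof of Theorem 1

**Degrees below $\ell$.** For variables $y_1,\dots,y_{\ell K}$ and a set $A$ of indices, write $y_A=\sum_{i\in A}y_i$. Let $\mathcal S$ be the span of all products $y_{A_1}^{a_1}\cdots y_{A_\ell}^{a_\ell}$, where $A_1,\dots,A_\ell$ is a partition into sets of size $K$. We show by induction on $\ell$ that $\mathcal S$ contains every monomial of degree less than $\ell$. Constants are immediate, which settles $\ell=1$.

Write a nonconstant monomial as $y_i^ay^\alpha$, with $a\ge1$ and $i\notin\operatorname{supp}\alpha$, and use a second induction on $a$. Let $A$ be any $K$-set disjoint from $\operatorname{supp}\alpha$. Since $|\alpha|\le\ell-2$, the first induction applied to the variables outside $A$ gives $y_A^ay^\alpha\in\mathcal S$.

The cross terms of $y_A^ay^\alpha$ have a positive exponent smaller than $a$, so they lie in $\mathcal S$ by the second induction. Hence $\sum_{j\in A}y_j^ay^\alpha\in\mathcal S$. More than $K$ indices lie outside $\operatorname{supp}\alpha$, so the indicator vectors of the sets $A$ span all vectors on those indices. Thus $y_i^ay^\alpha\in\mathcal S$.

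The function $\operatorname{Tr}(M\rho^{\otimes k})$ is a linear combination of powers $(\operatorname{Tr}H\rho)^k$ with $H$ Hermitian. In an eigenbasis of $H$, such a power is a form of degree $k$ in the diagonal entries $y_i$ of $\rho$. After a permutation of the basis, $y_{A_1},\dots,y_{A_\ell}$ are the diagonal entries of the reduced state on $m$ qubits. So the function lies in $\mathcal Q_m$ when $k<\ell$.

**Degree $\ell$.** For Hermitian $X$, let $X_0$ be its traceless part. Let $\chi_X$ be the monic polynomial of degree $\ell$ whose roots have power sums $K^{-1}\operatorname{Tr}X_0^j$ for $1\le j\le\ell$. By Newton's identities,
$$\Xi(X)=\langle v|\chi_X(X_0)|v\rangle$$
is a real homogeneous polynomial of degree $\ell$ in $X_0$. It vanishes on $\mathcal O_m$ by the Cayley–Hamilton theorem. If $X$ has $N>\ell$ distinct eigenvalues, then $\chi_X(X_0)\ne0$. By unitary covariance, $\Xi$ is therefore a nonzero polynomial for every unit vector $v$.

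Use orthonormal coordinates on the trace-one Hermitian matrices. The operator $\Xi(\partial)$ annihilates $(\operatorname{Tr}B\rho)^k$ whenever $\Xi(B)=0$. It therefore annihilates all of $\overline{\mathcal Q}_m$, in the sense of distributions on the interior of $\mathcal D$. But $\Xi(\partial)\Xi$ is a positive constant, so $\Xi\notin\overline{\mathcal Q}_m$. Finally, $\Xi(\rho)$ is a $k$-copy expectation value for every $k\ge\ell$.

For $m=1$ we have $\Xi(X)=\langle v|X_0^2|v\rangle-\operatorname{Tr}X_0^2/N$. Linear functions and the purity $N^{-1}\sum_P(\operatorname{Tr}P\rho)^2$, summed over Pauli strings, lie in $\mathcal Q_1$. This proves Corollary 1.

**One auxiliary qubit.** A Hermitian contraction $H$ is the upper left block of
$$\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}.$$
This is a traceless Hermitian unitary, so it is conjugate to a Pauli string. Every power $(\operatorname{Tr}H\rho)^k$ can thus be approximated, and these powers span a dense subspace of $C(\mathcal D)$. ∎

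## Appendix B: Gaussian ensembles

For a finite signed measure $\nu$ on positive semidefinite $N\times N$ matrices, put
$$\hat\nu(B)=\int e^{i\operatorname{Tr}BX}\,d\nu(X).$$
Call $\nu$ *invisible* if $\hat\nu=0$ on $\mathcal O_m$. Its image under each map $X\mapsto\operatorname{Tr}_{>m}UXU^\dagger$ then has zero Fourier transform, and so vanishes. That image also determines $\operatorname{Tr}X$. Hence
$$\int q(X/\operatorname{Tr}X)\,d\nu(X)=0\qquad(q\in\mathcal Q_m),\tag{B1}$$
where $X/\operatorname{Tr}X$ means $I/N$ at $X=0$. The convolution of an invisible measure with any finite measure is invisible. Norms of measures are total variation norms.

Let $z$ be a centered circular complex Gaussian vector with covariance $I/N$. Let $W_x$ be the law of $xzz^\dagger$, and let $Z_\gamma$ be the point mass at $\gamma I/N$. For $B=U^\dagger(b\otimes I_K)U$, Gaussian integration gives
$$\hat W_x(B)=Q(x)^{-K},\qquad \hat Z_\gamma(B)=e^{-KQ'(0)\gamma},\qquad Q(x)=\det(I_\ell-ixb/N).\tag{B2}$$
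The polynomial $Q$ has degree at most $\ell$, has no real zeros, and satisfies $Q(0)=1$.

## Appendix C: Proof of Theorem 2

Let $\omega$ be the maximum in the theorem.

**Upper bound.** For fixed $k$ and Haar-random $U$, the Weingarten formula [16] states that
$$\mathbb E(\operatorname{Tr}\rho\,U^\dagger BU)^k=\sum_{\sigma,\tau\in S_k}\mathrm{Wg}(\sigma^{-1}\tau)\,p_\sigma(B)\,p_\tau(\rho),$$
where $N^k\mathrm{Wg}(\sigma)=\delta_{\sigma,\mathrm{id}}+O_k(1/N)$. Here $p_\sigma$ is the product of the traces of powers given by the cycle lengths of $\sigma$. For $B=b\otimes I_K$, the left side lies in $\overline{\mathcal Q}_m$.

Put $t_j=K\operatorname{Tr}b^j$ for $j\le\ell$. These variables range over a set with nonempty interior. For $j>\ell$, Newton's identities express $\operatorname{Tr}b^j$ through the first $\ell$ power sums, with no constant or linear term. So $\operatorname{Tr}B^j$ is a polynomial in $t$ with coefficients $O_j(1/K)$.

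After multiplication by $N^k$, the Weingarten sum is a polynomial in $t$. Each of its coefficients is a linear combination of its values, and so lies in $\overline{\mathcal Q}_m$. For $j_1,\dots,j_s\le\ell$ with sum $k$, the coefficient of $t_{j_1}\cdots t_{j_s}$ is a fixed positive multiple of $\prod_i\operatorname{Tr}\rho^{j_i}$, up to a uniform error $O_{k,\ell}(1/N)$. Hence $E_m(\Phi(p_2,\dots,p_\ell))\to0$ for every polynomial $\Phi$.

Fix $\epsilon>0$. By compactness, $f$ oscillates by at most $\omega+\epsilon$ over the preimage of any sufficiently small ball in the space of $(p_2,\dots,p_\ell)$. Glue the midrange values with a partition of unity and apply the Weierstrass theorem. This gives a polynomial $\Phi$ with $|f-\Phi(p_2,\dots,p_\ell)|\le\omega/2+\epsilon$. So $\limsup E_m(f)\le\omega/2$.

**A limiting differential equation.** Put $e_*=\liminf E_m(f)$, and choose networks $q_n$ whose errors tend to $e_*$ along a subsequence. Fix $r>\ell$. On $\Omega=\{0<\lambda_1<\dots<\lambda_r\}$, define
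$$F_n(\lambda)=\int q_n(X/\operatorname{Tr}X)\,d(W_{\lambda_1}*\dots*W_{\lambda_r})(X).$$

These functions are uniformly bounded, so a further subsequence has a weak-$*$ limit $F$ in $L^\infty(\Omega)$. The Gram matrix of $r$ independent copies of $z$ tends to the identity in probability. Therefore
$$|F(\lambda)-f(\lambda/p_1(\lambda))|\le e_*\quad\text{almost everywhere},\tag{C1}$$
where the argument of $f$ is rearranged in decreasing order.

For a set $\Sigma$ of $\ell+1$ indices, define the differential operator
$$\mathcal L_\Sigma=K\det\big[\,j\lambda_a^{j-1}+K^{-1}\lambda_a^j\partial_a\,\big]_{a\in\Sigma,\ 0\le j\le\ell}.$$
Different rows act on different variables, so they commute. On $\prod_aQ(\lambda_a)^{-K}$, each $\partial_a$ acts as multiplication by $-KQ'(\lambda_a)/Q(\lambda_a)$. The resulting scalar matrix has the coefficient vector of $Q$ in its kernel, so $\mathcal L_\Sigma$ annihilates this product.

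Thus, for $w\in C_c^\infty(\Omega)$, the measure $\int(\mathcal L_\Sigma^*w)(\lambda)\,W_{\lambda_1}*\dots*W_{\lambda_r}\,d\lambda$ is invisible. By Eq. (B1), $\int F_n\,\mathcal L_\Sigma^*w=0$. Letting $K\to\infty$ shows that, as a distribution, $F$ is annihilated by the vector fields
$$\det\big[\,\partial_a,\ 1,\ 2\lambda_a,\ \dots,\ \ell\lambda_a^{\ell-1}\,\big]_{a\in\Sigma}.$$
These fields annihilate $p=(p_1,\dots,p_\ell)$. Since Vandermonde matrices are invertible, they span the tangent spaces of the fibres of $p$ in $\Omega$. So $F$ is locally a function of $p$.

**Connectedness of the fibres.** We use two known results.

1. A nonempty level set of the first $k\le s$ power sums in $\{x_1\le\dots\le x_s\}\subset\mathbb R^s$ is contractible. This is due to Arnold, Givental and Kostov [17,18].
2. The fixed set of an involution of a compact contractible polyhedron is $\mathbb Z_2$-acyclic, and hence connected. This is Smith's theorem [19].

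Apply the first result with $s=2r$ and $k=2\ell$, setting the odd power sums to zero and the even ones to $2c_1,\dots,2c_\ell$. This level set is compact and semialgebraic, so it is a polyhedron. The involution $x\mapsto(-x_{2r},\dots,-x_1)$ preserves it, and the fixed points have the form $(-\sqrt{\lambda_r},\dots,\sqrt{\lambda_r})$. Hence every nonempty fibre $p^{-1}(c)$ in $\overline\Omega$ is connected.

By Sard's theorem, almost every $c$ is a regular value of $p$ on every face of $\overline\Omega$. For such $c$ the fibre is a manifold with corners. Its interior $p^{-1}(c)\cap\Omega$ is then path connected.

Cover a path in this interior by finitely many charts on which $F$ is a function of $p$. Near the two endpoints, $F$ is then the same function of $p$. By Eq. (C1) and continuity, the values of $f(\lambda/p_1(\lambda))$ at the endpoints differ by at most $2e_*$.

**Choice of endpoints.** Let $\lambda,\mu\in\nabla$ attain $\omega$. Approximate both in $\nabla$ by positive probability vectors of a common finite length. Multiply these vectors by $1-\eta$, and append the same $\ell$ distinct positive numbers with sum $\eta$.

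For fixed $\eta$ and sufficiently good approximations, the inverse function theorem lets us move the appended entries of one vector slightly so that $p_1,\dots,p_\ell$ agree exactly. The map $p$ is a submersion at both vectors. A further arbitrarily small change therefore places both, after sorting, in $\Omega$ over a common value $c$ that is regular on every face.

The previous step now applies. Letting the approximations converge and then $\eta\to0$ gives $\omega\le2e_*$. ∎

## Appendix D: Proof of Theorem 3

**Pauli upper bound.** We use an integration by parts familiar from Stein's method on unitary orbits [20]. Let $P$ be a Haar-random conjugate of a nonidentity Pauli string, and put
$$y=\operatorname{Tr}\rho P,\qquad s=\operatorname{Tr}\rho^2,\qquad \tau=\operatorname{Tr}(\rho P\rho P)\ge0.$$
Since $\mathbb E\,P\rho P=(NI-\rho)/(N^2-1)$ and $s\ge1/N$, we have $\mathbb E\tau\le1/N$.

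For $H$ in an orthonormal basis of Hermitian matrices, let $\partial_HP=i[H,P]$. Then $\sum_H\partial_H^2y=-2Ny$ and $\sum_H(\partial_Hy)^2=2(s-\tau)$. Haar invariance gives
$$N\,\mathbb E[y\,h(y)]=\mathbb E[(s-\tau)h'(y)]$$
for smooth $h$.

Hence $\varphi(t)=\mathbb E\cos(t\sqrt N\,y)$ satisfies $|\varphi'+st\varphi|\le t/N$ for $t\ge0$. It follows that $|\varphi(t)-e^{-st^2/2}|\le\min\{2,t^2/2N\}$. Using $|u|=\frac2\pi\int_0^\infty(1-\cos tu)t^{-2}dt$, we obtain
$$\sqrt{\pi N/2}\;\mathbb E|\operatorname{Tr}\rho P|=\sqrt s+O(N^{-1/2})\tag{D1}$$
uniformly in $\rho$. The left side belongs to $\overline{\mathcal Q}_1$.

Let $u$ be the total weight of the eigenvalues above $n^{-4}$. There are at most $n^4$ of them, and $u\ge\sqrt s-n^{-2}$. The binary entropy of $u$ is at most $u\log n+\log(1+1/n)$, by Gibbs' inequality. Put $n'=n-5\log n$, which is positive for large $n$. Then
$$-\log s\le S(\rho)\le n-n'u+O(1/n)\le n-n'\sqrt s+O(1/n).$$

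The function $n-n'\sqrt s+\log s$ is at most $L=n-2\log(e\,n'\ln2/2)$. So $n-n'\sqrt s-L/2$ approximates $S$ within $L/2+O(1/n)$. Together with Eq. (D1), this proves the upper bound.

**Rank-one lower bound.** We may assume that $n$ is large, that the $g_j$ are polynomials, and that $\|q-S\|_\infty\le n$. Average $q$ over unitary conjugations of $\rho$. This does not increase the error, and it gives a function $F$ of the spectrum with $|F|\le2n$.

The squared amplitudes of a Haar-random vector are uniform on the simplex. By the Hermite–Genocchi formula [21], $F$ is therefore a divided difference:
$$F(\lambda)=G[\lambda_1,\dots,\lambda_N],\qquad G^{(N-1)}=(N-1)!\sum_jg_j.$$

We first bound the effect of splitting one eigenvalue. Let $0<c\le\tau/6$, and put $h=(\tau-3c)/15$ and $u_i=\tau/3+ih$ for $|i|\le4$. All $u_i$ are positive, $h\ge\tau/30$, and $u_{-4}+\dots+u_0=\tau+2c$.

Consider a spectrum $(u_{-4},\dots,u_0,0,2c,\xi)$, where $\xi$ lists the remaining eigenvalues. Put $H(x)=G[x,0,2c,c,c,\xi]$. The recursion for divided differences gives
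$$F(u_{-4},\dots,u_0,0,2c,\xi)-F(u_{-4},\dots,u_0,c,c,\xi)=c^2H[u_{-4},\dots,u_0].\tag{D2}$$

If $i,j,k$ are distinct and $i+j+k=0$, then $(u_i,u_j,u_k,0,2c,c,c,\xi)$ is also a spectrum of trace one. So $|H[u_i,u_j,u_k]|\le2n$.

On sequences indexed by $-4,\dots,4$, these second divided differences have common kernel $\operatorname{span}\{1,i,i^3\}$. To see this, subtract an element of that span so that the entries at $0,1,2$ vanish. The triples
$$(-1,0,1),\ (-2,0,2),\ (-3,1,2),\ (-3,0,3),\ (-4,1,3),\ (-4,0,4)$$
then force the other entries to vanish.

A fourth difference annihilates this kernel, so it is a fixed linear combination of those second differences. After rescaling by $h$, the quantity in Eq. (D2) is at most $Cnc^2/\tau^2$ in absolute value.

Now take $j_0=\lceil3\log n\rceil$. For $j_0\le j\le n-2$, put
$$t_j=2^{-j/3},\qquad t=\sum_jt_j=O(1/n),\qquad c_j=(1-t)2^{-j-1},\qquad \tau_j=t_j-2c_j.$$
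For each $j$, include in the spectrum the five eigenvalues $u_{-4},\dots,u_0$ associated with $(c_j,\tau_j)$. Their total weight is $t_j$. Divide the remaining weight $1-t$ equally among $2^{j_0}$ eigenvalues.

Split these equal eigenvalues in half, one at a time and level by level, until there are $N/2$ of them. A zero eigenvalue is always available, since $N/2+5n<N$. The total change of $F$ is at most
$$\sum_j2^j\,Cn\,c_j^2/\tau_j^2\le Cn\sum_j2^{-j/3}=O(1).$$
The entropy starts below $3\log n+O(1)$ and ends above $(1-t)(n-1)=n-O(1)$. Hence $2\|q-S\|_\infty\ge n-3\log n-O(1)$. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** The function $\vartheta\mapsto-\log(\sin^2(\vartheta/2)+\ell^{-2})$ is even, periodic and $O(\ell)$-Lipschitz. Jackson's theorem gives a polynomial $g$ of degree at most $\ell-2$ with $|g(x)+\log(x+\ell^{-2})|\le C$ on $[0,1]$. By Theorem 1, $\operatorname{Tr}\rho\,g(\rho)$ lies in $\overline{\mathcal Q}_m$. Jensen's inequality gives
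$$0\le S(\rho)+\operatorname{Tr}\rho\log(\rho+\ell^{-2}I)\le\log(1+N/\ell^2).$$
Adding half of the right side to $\operatorname{Tr}\rho\,g(\rho)$ proves the upper bound.

For the lower bound we may assume that $n$ is large and that $K\ge n^7\ell^2$, since the claim is otherwise trivial. Put
$$r=n^7\ell^3,\qquad \eta=1/r,\qquad \Lambda=1/(n^2\ell).$$
We will compare $W_\eta^{*r}$, which is supported on matrices of rank at most $r$, with the maximally mixed state $Z_1$. After adding a suitable random matrix of small trace to both, their difference will be close in norm to an invisible measure.

**Step 1: interpolation nodes.** Write $x=\Lambda\sin^2(\vartheta/2)$ with $0\le\vartheta\le\pi$. Let
$$\vartheta_0=\frac{\pi}{4\ell},\qquad \vartheta_a=\frac{(a-1/2)\pi}{\ell}\quad(1\le a\le\ell),\qquad s_a=\sin\vartheta_a,$$
and let $x_a^*$ be the corresponding points. Let $J_a$ be the image of $|\vartheta-\vartheta_a|\le\beta/\ell$, where $\beta=\beta_0/n$ and $\beta_0$ is a small absolute constant. Then $|J_a|\asymp\Lambda s_a/(n\ell)$.

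For $x=(x_0,\dots,x_\ell)\in\prod_aJ_a$, let $L_0,\dots,L_\ell$ be the Lagrange basis at these nodes. Put
$$\Delta(x)=\det[jx_a^{j-1}]_{0\le a\le\ell,\,1\le j\le\ell+1}=(\ell+1)!\prod_{a<c}(x_c-x_a)>0.$$
We claim the following three bounds.

(i) On $[0,\Lambda]$, we have $\sum_c|L_c|\le Cn$.

(ii) On $[0,\eta]$, we have $|L_c|+\Lambda\ell^{-2}|L_c'|\le C\ell s_c/(c+1)^4$.

(iii) Moving one $x_a$ within $J_a$ changes $\Delta$ by a factor at most $C$.

Let $T(t)=T_\ell(1-2t/\Lambda)$, where $T_\ell$ is the Chebyshev polynomial. At the central nodes $x^*$, we have $L_0=\sqrt2\,T$. For $c\ge1$,
$$L_c(t)=l_c(t)\,\frac{t-x_0^*}{x_c^*-x_0^*},\qquad l_c(t)=\pm\frac{\Lambda s_c}{2\ell}\,\frac{T(t)}{t-x_c^*}.$$
The $l_c$ form the Lagrange basis at the Chebyshev nodes, and $\sum_c|l_c|\le C\log(2\ell)$ on $[0,\Lambda]$ [22]. Since $x_c^*-x_0^*\asymp\Lambda c^2/\ell^2$, we get $|L_c|\le|l_c|+C/c$. This proves (i) at $x^*$.

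For a polynomial $P$ of degree at most $\ell$, Bernstein's inequality gives $|P(x_a)-P(x_a^*)|\le\beta\|P\|$, with the maximum norm on $[0,\Lambda]$. So
$$\|P\|\le Cn\big(\max_a|P(x_a)|+\beta\|P\|\big).$$
For small $\beta_0$, this proves (i) at every $x$.

On the complex disc $|t|\le\Lambda/(50\ell^2)$, we have $|T|\le C$ and $|t-x_c^*|\asymp\Lambda(c+1)^2/\ell^2$. At $x^*$, the formulas above give $|L_c|\le C\ell s_c/(c+1)^4$ on this disc. Next use the identity
$$\sin^2\frac\vartheta2-\sin^2\frac{\vartheta'}2=\sin\frac{\vartheta-\vartheta'}2\,\sin\frac{\vartheta+\vartheta'}2.$$
It shows that moving the nodes changes $|x_a-x_c|$ by a factor $e^{O(\beta/|a-c|)}$. On the disc, $|t-x_a|$ changes by a factor $e^{O(\beta/(a+1))}$. The product of either family over one index is bounded, because $\beta\log(2\ell)=O(1)$.

This proves (iii), and it extends the bound on the disc to every $x$. Since $\eta\le\Lambda/(100\ell^2)$, Cauchy's estimate gives (ii).

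**Step 2: linear relations satisfied by $Q$.** Let $d_a=\lceil\ell^3/(a+1)^3\rceil$, and let $w_a$ be the symmetric hat function on $J_a$. For a polynomial $\phi$, define
$$y_a=\frac{w_a'(x_a)}{(d_aK-1)\,w_a(x_a)},\qquad R_a(\phi)=\phi'(x_a)-y_a\phi(x_a).$$
Integrating the derivative of $w_aQ^{1-d_aK}$ gives
$$\int w_a(x_a)\,R_a(Q)\,Q(x_a)^{-d_aK}\,dx_a=0.\tag{E1}$$

We need one more relation. Put
$$V_t=W_t*Z_{\eta-t},\qquad \bar Z=\Lambda^{-1}\int_0^\Lambda Z_\gamma\,d\gamma,\qquad \dot Z=(Z_0-Z_\Lambda)/\Lambda.$$
Define a measure, depending linearly on $\phi$, by
$$\begin{aligned}A(\phi)={}&\bar Z*\Big[\phi(\eta)W_\eta-\phi(0)Z_\eta+\int_0^\eta\big((K-1)\phi'(t)-K\phi'(0)\big)V_t\,dt\Big]\\&-\dot Z*\int_0^\eta\big(\phi(t)-\phi(0)\big)V_t\,dt.\end{aligned}$$

By Eq. (B2), the transform of $\dot Z$ is $KQ'(0)$ times that of $\bar Z$. Also,
$$\partial_t(Q\hat V_t)=\big[(1-K)Q'+KQ'(0)Q\big]\hat V_t.$$
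Integrating over $[0,\eta]$ yields
$$\widehat{A(Q)}(B)=0.\tag{E2}$$
Directly from the definition, with maximum norms on $[0,\eta]$,
$$\big\|A(\phi)-\phi(0)\,\bar Z*(W_\eta-Z_\eta)\big\|\le K\eta^2\|\phi''\|+3\eta\|\phi'\|.\tag{E3}$$

**Step 3: an invisible measure.** Let $x$ be random with density proportional to $\Delta(x)\prod_aw_a(x_a)$. Put $\kappa_x=W_{x_0}^{*d_0}*\dots*W_{x_\ell}^{*d_\ell}$, and define
$$\Psi_x(t)=\frac1{\Delta(x)}\det\begin{pmatrix}t^j\\R_0(t^j)\\ \vdots\\R_\ell(t^j)\end{pmatrix}_{0\le j\le\ell+1},\qquad \nu=\mathbb E_x\big[\kappa_x*A(\Psi_x)\big].$$

By multilinearity, $\hat\nu(B)$ is a constant multiple of the determinant with rows
$$\big(\widehat{A(t^j)}(B)\big)_j\qquad\text{and}\qquad\Big(\int w_a\,R_a(t^j)\,Q^{-d_aK}\,dx_a\Big)_j,\quad 0\le a\le\ell.$$
By Eqs. (E1) and (E2), this matrix has the coefficient vector of $Q$ in its kernel. So $\nu$ is invisible.

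**Step 4: estimates.** Change the polynomial basis to $1,\phi_0,\dots,\phi_\ell$, where $\phi_c(t)=\int_0^tL_c$. This removes the factor $\Delta(x)$. Eliminating the first column gives
$$\Psi_x(t)=\det\big[\delta_{ac}-y_a(\phi_c(x_a)-\phi_c(t))\big]_{0\le a,c\le\ell}.$$

By (i), for $t\in[0,\Lambda]$, row $a$ differs from that of the identity by at most $Cn\Lambda|y_a|$ in the $1$-norm. The difference is zero when $t=x_a$. Therefore
$$|\Psi_x(0)-1|\le\prod_a(1+Cn\Lambda|y_a|)-1,\qquad |\Psi_x(x_c)|\le\prod_{a\ne c}(1+Cn\Lambda|y_a|).$$

By (iii), for any fixed values of the other coordinates,
$$\int\Delta\,|w_a'|\,dx_a\le C|J_a|^{-1}\int\Delta\,w_a\,dx_a.$$
Applying this one coordinate at a time gives, for every index set $\Sigma$,
$$\mathbb E\prod_{a\in\Sigma}|y_a|\le\prod_{a\in\Sigma}\bar y_a,\qquad \bar y_a=\frac{Cn\ell}{Kd_a\Lambda s_a}.$$

Since $\sum_a1/s_a\le Cn\ell$, we have $\sum_an\Lambda\bar y_a\le Cn^3\ell^2/K\le Cn^{-4}$. Expanding the products above, we obtain
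$$\mathbb E|\Psi_x(0)-1|\le Cn^{-4},\qquad \mathbb E|y_c\Psi_x(x_c)|\le C\bar y_c.\tag{E4}$$

A determinant with a repeated row vanishes, so $R_c(\Psi_x)=0$. Interpolation then gives $\Psi_x'=\sum_cy_c\Psi_x(x_c)L_c$. By (ii) and Eq. (E4), with norms on $[0,\eta]$,
$$\mathbb E\big(\|\Psi_x'\|+\Lambda\ell^{-2}\|\Psi_x''\|\big)\le C\sum_c\frac{\bar y_c\,\ell s_c}{(c+1)^4}\le\frac{Cn}{K\Lambda\ell}\sum_c\frac1{c+1}\le\frac{Cn^4}{K}.$$

Put $\tilde\kappa=\bar Z*\mathbb E[\Psi_x(0)\kappa_x]$. Equation (E3) now yields
$$\|\nu-\tilde\kappa*(W_\eta-Z_\eta)\|\le C\eta^2n^6\ell^3+C\eta n^4/K\le C\eta/n.$$

Convolve with $\sum_{i=0}^{r-1}W_\eta^{*i}*Z_{(r-1-i)\eta}$, which has norm $r$, so that the sum telescopes. Then use Eq. (E4) to replace $\tilde\kappa$ by the probability measure $\kappa=\bar Z*\mathbb E\kappa_x$. We conclude that
$$\kappa*W_\eta^{*r}-\kappa*Z_1\tag{E5}$$
is within $C/n$ in norm of an invisible measure.

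**Step 5: the entropy gap.** A sample of $\kappa$ has the form $\gamma I/N+Y$, where $0\le\gamma\le\Lambda$ and $Y\ge0$. Moreover,
$$\operatorname{rank}Y\le\sum_ad_a\le3\ell^3,\qquad \mathbb E\operatorname{Tr}Y\le C\sum_ad_a\frac{\Lambda(a+1)^2}{\ell^2}\le\frac Cn.$$

Under $\kappa*Z_1$, the normalized state contains $I/N$ with weight at least $1-\operatorname{Tr}Y$. By concavity, its mean entropy is at least $n-C$.

Under $\kappa*W_\eta^{*r}$, the normalized state is a mixture of a state of rank at most $r+3\ell^3$ and of $I/N$, the latter with weight at most $\Lambda/\operatorname{Tr}X$. The trace under $W_\eta^{*r}$ is a Gamma variable of shape $rN$ and mean one, so $\mathbb E[1/\operatorname{Tr}X]\le2$. The mean entropy is therefore at most $\log r+C$.

Finally, let $q\in\mathcal Q_m$. We may assume that $\|q-S\|_\infty\le n$, so that $|q|\le2n$. By Eqs. (B1) and (E5), the means of $q$ on the two normalized ensembles differ by at most $C$. Hence
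$$2\|q-S\|_\infty\ge n-\log r-C=n-3m-7\log n-C.\qquad∎$$
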